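# Stability of Utility Maximization under Backlog-Proportional Information Delay: A Sharp 1/e Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rate allocation by utility maximization is known to keep its flow-level stability region when queue-length reports have bounded delay. We ask whether the delay can grow in proportion to the backlog. For Poisson arrivals, exponential file sizes and a convex rate region, it can, up to a universal constant. No capacity is lost if each report is replaced before the arrivals or the departures since it was taken exceed a fraction $\theta<1/e$ of the reported count. This holds for max-min fairness and for increasing concave utilities with infinite slope at zero and bounded relative curvature, even with a vanishing relative utility gap. For every $\theta>1/e$, we construct a wireline network with admissible load in which suitably chosen delays destabilize max-min fairness and all $\alpha$-fair allocations with large $\alpha$. Below the threshold, $\alpha$-fair allocations with $\alpha\ge1$ and a bounded gap also retain the optimal heavy-traffic order of the mean backlog.

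**Index Terms**—Information delay, network utility maximization, flow-level stability.

## I. INTRODUCTION

Network utility maximization [1] assigns rates according to the number of flows in each class. With exact information and exact optimization, the standard fair allocations stabilize every load inside the rate region [2], [3]. Lan, Lin, Chiang and Lee [4] relaxed both requirements. They showed that the stability region survives a vanishing relative utility gap and a uniformly bounded information delay, and they quantified the loss caused by a proportional gap.

A uniform bound on the delay is restrictive for two reasons.

- Collecting the state of $x$ flows and updating their rates can take time proportional to $x$.
- A congested class changes slowly. By Little's law its flows stay for a time proportional to the backlog, so updates at a fixed frequency may be unnecessary.

This raises our question: does a proportional delay cost capacity, as a proportional utility gap does? A report of that age can be wrong by a fixed fraction of the backlog. If this is treated as an estimation error, the tolerable fraction shrinks as the load approaches capacity.

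The closest earlier result is [4]. In [5], stability is proved for dual algorithms that need not converge between flow arrivals. For MaxWeight scheduling, [6] allows delayed queue lengths with bounded expected error, and [7] holds schedules over frames that are sublinear in the backlog. The errors in [4], [6] and [7] are negligible relative to a large backlog. We know of no earlier result that gives a load-independent tolerance to arbitrary linear delays in the flow-level model.

We show that the tolerance exists and that its best universal value is $1/e$. This constant is the classical oscillation threshold of a scalar delay equation [8], also familiar from car-following models [9]. We reach it by splitting each utility into levels and bounding each class separately. This resembles passivity arguments for congestion control with a fixed set of flows [10]. Our Lyapunov functional is built from discounted past maxima, in the Razumikhin tradition [11]. Our counterexample uses a circulating backlog, as in [12].

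Section II gives the model. Section III states the stability theorem and its converse, and Section IV bounds the backlog. All proofs are in the appendix.

Vector inequalities are componentwise, and $v^+=\max(v,0)$. We write $\langle Z\rangle_T=T^{-1}\int_0^T\mathbb E Z(t)\,dt$. Positive constants $c,C$ may change from line to line.

## II. UTILITY GAP AND TURNOVER

There are $N$ classes. Class $i$ has Poisson arrivals of rate $\lambda_i>0$, exponential file sizes of mean $1/\mu_i$, and load $\rho_i=\lambda_i/\mu_i$. It holds $x_i(t)$ flows, and $x(0)$ is fixed. The allocation $\phi(t)$ lies in a compact, convex, coordinate-convex set $\mathcal R$. Departures occur at rate $\mu_i\phi_i\mathbf 1_{\{x_i>0\}}$. Put

$$\psi_i=\max_{\phi\in\mathcal R}\phi_i,\qquad \check{\mathcal R}=\{\rho\succ0:(1+\epsilon)\rho\in\mathcal R\text{ for some }\epsilon>0\}.$$

The controller sees the *reports* $\hat x_i(t)=x_i(t-\tau_i(t))$, where $0\le\tau_i(t)\le t$. Both $\tau$ and $\phi$ may depend on the entire past. Delays may differ between classes, and reports may arrive out of order.

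Each utility $U_i$ is twice continuously differentiable on $(0,\infty)$, and $U_i(0)=U_i(0+)$. For some $s>0$ we assume

$$U_i'>0,\qquad U_i'(0+)=\infty,\qquad 0\le -zU_i''(z)/U_i'(z)\le s. \tag{1}$$

These are essentially assumptions b)–d) of [4], without its sign condition. They cover the $\alpha$-fair utilities $U'(z)=z^{-\alpha}$ [13]. We refer to max-min fairness as $\alpha=\infty$.

The utility of an allocation is $\sum_{i:\hat x_i\ge1}\hat x_iU_i(\phi_i/\hat x_i)$. Its maximum over $\mathcal R$ is $U_{\rm opt}(\hat x)$, and the *utility gap* $\Delta(t)$ is the shortfall of $\phi(t)$ from this maximum. We measure gaps against

$$G(x)=\sum_iU_i'\Big(\frac1{1+x_i}\Big).$$

For $\alpha$-fair utilities with $\alpha\ne1$, this has the same order as $|U_{\rm opt}(x)|$, the scale used in [4].

As in [4], the network is *stable* if $\limsup_T\langle\sum_if(x_i)\rangle_T<\infty$ for some positive nondecreasing unbounded $f$.

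Let $J_i(t)$ be the larger of the number of arrivals and the number of departures of class $i$ in $(t-\tau_i(t),t]$. The reports have *turnover at most $\theta$* if

$$J_i(t)\le\theta\hat x_i(t)+B_i(t)\quad\text{for all }i,t, \tag{2}$$

where $B_i(t)\ge0$ has each moment bounded uniformly in $t$. A class can enforce (2) by counting events, without knowing the load.

There is also a condition in units of time. The quantity $\hat x_i/(\mu_i\psi_i)$ is the mean time needed to serve the reported flows at peak rate. If $\rho\in\mathcal R$ and, for a constant $\Omega$,

$$\tau_i(t)\le\Omega+\theta\,\frac{\hat x_i(t)}{\mu_i\psi_i}, \tag{3}$$

then the turnover is at most $\theta'$ for every $\theta'>\theta$ (Lemma 1). Bounded delay is the case $\theta=0$.

## III. INFORMATION DELAY AND STABILITY

### A. Delays That Cost No Capacity

Define the *surplus* of class $i$ by

$$Y_i(t)=\hat x_i\big[U_i(\phi_i/\hat x_i)-U_i(\rho_i/\hat x_i)\big],$$

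with $Y_i=0$ if $\hat x_i=0$. It compares the allocated rate with the load, as judged from the report.

**Theorem 1:** Assume (1), $\rho\in\mathcal R$, and turnover at most $\theta<1/e$. Suppose there are constants $\epsilon>0$ and $\Gamma$ such that, at all times,

$$\sum_iY_i(t)\ge\epsilon\,G(\hat x(t))-\Gamma. \tag{4}$$

Then $\limsup_T\langle G(x)\rangle_T<\infty$, and the network is stable.

Condition (4) concerns only the quality of the optimization. It yields the following stability regions.

**Corollary 1:** Assume turnover at most $\theta<1/e$, or (3) with $\theta<1/e$. Let $\bar\Delta\ge0$ be a finite function with $\bar\Delta(x)/G(x)\to0$ as $\|x\|_1\to\infty$.

1. If (1) holds and $\Delta\le\bar\Delta(\hat x)$, every $\rho\in\check{\mathcal R}$ is stable.
2. For the $\alpha$-fair utility and $\eta\ge0$, every $\rho\in\beta\check{\mathcal R}$ is stable in each case below.

| Range | Gap condition | $\beta$ |
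|---|---|---|
| $\alpha<1$, $\eta<1$ | $\Delta\le\eta U_{\rm opt}+\bar\Delta$ | $(1-\eta)^{1/(1-\alpha)}$ |
| $\alpha=1$ | $\Delta\le\eta\lVert\hat x\rVert_1+\bar\Delta$ | $e^{-\eta}$ |
| $\alpha>1$ | $\Delta\le\eta\lvert U_{\rm opt}\rvert+\bar\Delta$ | $(1+\eta)^{-1/(\alpha-1)}$ |

3. Under the max-min fair allocation for $\hat x$, every $\rho\in\check{\mathcal R}$ is stable.

*Remark 1:* The factors $\beta$ cannot be improved even at zero delay, because $\beta$ times the optimal allocation satisfies the gap condition. The delay therefore adds nothing to the worst-case loss caused by the gap. For $\alpha<1$, the factor is that of [4, Theorem 2].

### B. Tightness of the Threshold

A wireline network has $\mathcal R=\{\phi\succeq0:R\phi\preceq c\}$, where $R$ is a 0–1 routing matrix.

**Theorem 2:** For every $\theta>1/e$, there are a wireline network, a load $\rho\in\check{\mathcal R}$ and a finite $\alpha_0$ with the following property. For each $\alpha\in[\alpha_0,\infty]$, there is a delay process satisfying (3) with $\Omega=0$ under which the exact $\alpha$-fair allocation gives

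$$\liminf_{t\to\infty}\|x(t)\|_1/t>0\quad\text{almost surely} \tag{5}$$

from every initial state. The reports can be taken to arrive in order.

Since (3) implies (2) with any larger constant, $1/e$ is sharp for both conditions. The next statement shows that some linear bound is needed for every $\alpha$.

**Proposition 1:** Let two classes with $\mu_i=1$ and $\lambda_i=\rho<1/2$ use one unit link, divided equally among the reported flows. Then (5) holds for some delay process satisfying (3) with $\Omega=0$ and $\theta=32/\rho^2$.

*Remark 2:* Let $\theta^*(\alpha)$ be the supremum of those $\theta$ for which (3) preserves the region $\check{\mathcal R}$ of the exact $\alpha$-fair allocation in all networks. Our results give

$$1/e\le\theta^*(\alpha)<\infty,\qquad \lim_{\alpha\to\infty}\theta^*(\alpha)=\theta^*(\infty)=1/e .$$

## IV. INFORMATION DELAY AND NETWORK PERFORMANCE

A stable network could still carry a much larger backlog because of old reports. With exact information and $\alpha\ge1$, the mean backlog at distance $\epsilon$ from capacity is $O(1/\epsilon)$ [14]. An M/M/1 queue shows that this order is optimal. It persists up to the threshold.

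**Theorem 3:** Consider the $\alpha$-fair utility with $1\le\alpha<\infty$, and assume turnover at most $\theta<1/e$. Suppose $\Delta\le\Gamma(1+\|\hat x\|_1)^{\alpha-1}$ with $\Gamma\ge0$. If $\min_i\rho_i\ge\rho_0>0$ and $(1+\epsilon)\rho\in\mathcal R$ with $0<\epsilon\le1$, then

$$\limsup_{T\to\infty}\big\langle\|x\|_1\big\rangle_T\le C\,\frac{1+\Gamma}{\epsilon}.$$

The constant $C$ depends only on $\mathcal R$, $\alpha$, $\theta$, $\rho_0$ and the moment bounds in (2).

## V. CONCLUDING REMARKS

A proportional utility gap can cost capacity however small it is. A proportional delay costs none below a universal threshold. We have not decided the endpoint $\theta=1/e$, or the value of $\theta^*(\alpha)$ for any fixed finite $\alpha$. Our counterexamples choose delays adaptively, and periodic reporting may tolerate a larger constant.

## APPENDIX: PROOFS

Appendices B–D prove the stability results, E–G the instability results, and H the backlog bound. Auxiliary symbols are local to each proof.

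### A. Useful Lemmas

Put $g_i(M)=U_i'(\rho_i/M)$. By (1), $g_i$ is positive, nondecreasing and unbounded, and

$$g_i'(M)\le s\,g_i(M)/M,\qquad g_i(bM)\le b^sg_i(M)\quad(b\ge1). \tag{6}$$

In particular, $G(x)$ is within constant factors of $\sum_ig_i(1+x_i)$.

**Lemma 1:**

(i) Let $S$ be a Poisson process of rate $\nu$, and let $\delta>0$. The suprema over $u\in[0,t]$ of

$$S(t-u,t]-(1+\delta)\nu u\qquad\text{and}\qquad \nu u-(1+\delta)S(t-u,t]$$

have exponential tails, uniformly in $t$ and $\nu$.

(ii) If $\rho\in\mathcal R$, then (3) implies (2) with any larger constant.

(iii) Let $Z$ have unit jumps and start at or below $b$. Suppose its drift is nonpositive whenever $Z>b$, and its martingale part stays in $[-v,v]$. Then $Z\le b+1+2v$.

*Proof:* For (i), reverse time and apply the maximal inequality to the exponential martingale. For (ii), realize the departures by thinning a Poisson process of rate $\mu_i\psi_i\ge\lambda_i$. Then apply (i) to this process and to the arrivals. For (iii), start from the last upcrossing of $b$. ∎

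Fix an integer $n\ge2s+2$. Let $\chi(u)=\frac12((1+u)^+)^{n+1}$ for $u\le0$, and $\chi(u)=1-\chi(-u)$ for $u\ge0$. For $h\ge1$, define

$$H(z)=\int_{-\infty}^z\chi(u/h)\,du .$$

This is a smoothed positive part: $H(z)=0$ for $z\le-h$, and $H(z)=z$ for $z\ge h$.

**Lemma 2:** Write $p=H'(z)$ and $\omega(z)=\max_{|u|\le1}|H'(z+u)-p|$. For each $C_1>0$ there is $C$ such that, for all $z$, $h\ge1$ and $\gamma\in[0,1]$,

$$C_1\omega(z)\le\gamma\min(p,1-p)+Ch^{-1}(1+\gamma h)^{-n}.$$

*Proof:* Put $b=(1-|z|/h)^+$, so that $\min(p,1-p)=b^{n+1}/2$. Differentiating $\chi$ gives $C_1\omega\le C_2h^{-1}(b^n+h^{-n})$. If $\gamma hb\ge2C_2$, then $C_2b^n/h\le\gamma b^{n+1}/2$. Otherwise $b\le C/(1+\gamma h)$. Finally, $1/h\le2/(1+\gamma h)$. ∎

### B. Proof of Theorem 1

The main step is a bound for one class that holds whatever rates the class receives.

**Lemma 3:** Assume (1), $\rho\in\mathcal R$, and (2) with $\theta<1/e$. Then, for all $T>0$,

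$$\langle Y_i\rangle_T\le C\Big\langle\frac{g_i(1+\hat x_i)}{1+\hat x_i}+g_i(1+B_i)\Big\rangle_T+\frac{C'}T .$$

Here $C'$ does not depend on $T$. The constant $C$ depends only on $\theta$, $s$, $\psi_i$ and a lower bound on $\rho_i$.

Sum this bound over $i$ and use (4). For every $\delta>0$,

$$g_i(1+m)/(1+m)\le\delta g_i(1+m)+C_\delta\qquad(m\ge0).$$

Also, $\mathbb Eg_i(1+B_i)$ is bounded by (6). Taking $\delta$ small gives

$$\tfrac\epsilon2\langle G(\hat x)\rangle_T\le C+C'/T.$$

The absorbed terms are finite for each $T$, because $\hat x_i$ is at most $x_i(0)$ plus the arrivals up to time $T$.

By (2), $x_i\le2\hat x_i+B_i$. Hence $G(x)\le C\big(G(\hat x)+\sum_ig_i(1+B_i)\big)$, and the bound on $\langle G(x)\rangle_T$ follows. Stability holds with $f(m)=\min_ig_i(1+m)$. ∎

### C. Proof of Lemma 3

Drop the class index. We split the utility into levels $M$, prove a drift inequality at each level, and integrate over the levels.

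**Split the utility into levels.** Put $\varphi=\phi/\rho\le\psi/\rho$ and

$$\sigma_M=\min(1,\hat x/M)-\min(\varphi,\hat x/M).$$

For $\hat x\ge1$ and $u>0$,

$$U'(u/\hat x)=g(0+)+\int_0^\infty\mathbf 1_{\{u<\rho\hat x/M\}}\,g'(M)\,dM .$$

Integrate in $u$ from $\phi$ to $\rho$. The constant term and the levels $M<1$ together contribute at least $-\psi g(1)$. Therefore

$$Y\le\psi g(1)-\rho\int_1^\infty\sigma_M\,g'(M)\,dM. \tag{7}$$

This also holds when $\hat x=0$.

Fix $M\ge1$, and write $y=x-M$ and $\hat y=\hat x-M$. The definition of $\sigma_M$ gives

$$\sigma_M\ge-\hat y^+/M,\qquad \sigma_M\ge1-\varphi-(-\hat y)^+/M. \tag{8}$$

**Define a functional for level $M$.** Let $h=\sqrt M$ and $k=e/M$. Define

$$P(t)=\sup_{0\le u\le t}e^{-k\lambda(t-u)}(y(u)-h)^+,\qquad Q(t)=\sup_{0\le u\le t}e^{-k\lambda(t-u)}(-y(u)-h)^+,$$

$$z=y+Q-P,\qquad W_M=P+H(z)\ge0,\qquad p=H'(z).$$

The variable $P$ decays at rate $k\lambda$, except when it is held at or raised to $y-h$. In that case $z\ge h$ throughout the adjustment, so $W_M=y+Q$ does not depend on $P$. Similarly, $Q$ decays except when it is held at or raised to $-y-h$. In that case $z\le-h$, so $W_M=P$ does not depend on $Q$.

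These adjustments therefore do not affect $W_M$. Its drift is $\lambda D_M$, where

$$D_M=-k[(1-p)P+pQ]+H(z+1)-H(z)+\varphi\mathbf 1_{\{x>0\}}[H(z-1)-H(z)].$$

Thus $D_M\le1$ always, and

$$D_M\le(1-p)(-kP)+p\big(1-\varphi\mathbf 1_{\{x>0\}}-kQ\big)+(1+\psi/\rho)\,\omega(z). \tag{9}$$

**Bound the report by $P$ and $Q$.** Choose $\theta<\theta_1<\theta_2<1/e$ and $\delta>0$ with $(1+\delta)\theta\le\theta_1$. Let $A$ count the arrivals since the report. Lemma 1(i) gives $\lambda\tau\le(1+\delta)A+V$, where $V\ge0$ has uniformly exponential tails. Since $A+(\hat x-x)^+=J$, condition (2) gives

$$\lambda\tau+(\hat x-x)^+\le\theta_1\hat x+\tilde B,\qquad \tilde B=(1+\delta)B+V. \tag{10}$$

Put $\Lambda=C_0(1+\tilde B)$. Choose $C_0\ge16$ so large that $M\ge\Lambda$ implies

$$\theta_1(M+h)+\tilde B\le\theta_2M. \tag{11}$$

Assume for now that $M\ge\Lambda$. We claim that

$$(\hat y-h)^+\le e\kappa_0P,\qquad(-\hat y-h)^+\le e\kappa_0Q, \tag{12}$$

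where

$$\kappa_0=\max\Big\{e^{e\theta_2-1},\ \frac1{e(1-\theta_1)}\Big\}<1 .$$

The inequality $\kappa_0<1$ is where the threshold $1/e$ is used.

If $\lambda\tau\le\theta_2M$, both bounds follow by taking $u=t-\tau$ in the suprema. Suppose instead that $\lambda\tau>\theta_2M$. Then (10) and (11) give

$$(\hat x-x)^+<\theta_1(\hat y-h).$$

So $\hat y>h$, and the second bound is trivial. Moreover $P\ge y-h\ge(1-\theta_1)(\hat y-h)$, which is the first bound.

**Bound the drift.** Fix $\kappa$ with $\max(\kappa_0,1/2)<\kappa<1$, and define

$$E_M(v)=M^{-1/2}\Big(1+\frac{\min(|v-M|,M)}{\sqrt M}\Big)^{-n}.$$

For $v\ge0$ we have

$$v\le\frac\kappa{\kappa_0}(v-h)^++h\,\mathbf 1_{\{0<v\le Ch\}},\qquad C=\frac{\kappa}{\kappa-\kappa_0}.$$

Apply this to $v=(\pm\hat y)^+$. The last term, divided by $M$, is at most a constant times $E_M(\hat x)$. By (8) and (12),

$$\max\big\{-\kappa kP,\ 1-\varphi\mathbf 1_{\{x>0\}}-\kappa kQ\big\}\le\sigma_M+CE_M(\hat x). \tag{13}$$

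The second entry needs a separate check when $x=0$. In that case (10) and (11) give $\hat x\le M$, so $\sigma_M\ge0$. Since $M\ge16$, we also have $\kappa kQ\ge\frac12e(1-h/M)\ge3e/8>1$. So (13) still holds.

Inequality (13) uses only the fraction $\kappa$ of the decay terms in (9). Since $P+Q\ge(|y|-h)^+$, the remaining fraction satisfies

$$(1-\kappa)k[(1-p)P+pQ]\ge\gamma\min(p,1-p),\qquad\gamma=(1-\kappa)\min\Big\{1,\frac{(|y|-h)^+}M\Big\}.$$

Here $1+\gamma h\ge c\,(1+\min(|y|,M)/h)$. By Lemma 2, this remainder absorbs the last term of (9) up to an error $CE_M(x)$.

When $M<\Lambda$, we use only $D_M\le1$ and $\sigma_M\ge-\psi/\rho$. For every $M\ge1$ we obtain

$$D_M\le\sigma_M+C\big[E_M(x)+E_M(\hat x)+\mathbf 1_{\{M<\Lambda\}}\big].$$

The process $W_M$ is nonnegative and has bounded jumps at bounded rates. Taking expectations gives

$$-\langle\sigma_M\rangle_T\le C\big\langle E_M(x)+E_M(\hat x)+\mathbf 1_{\{M<\Lambda\}}\big\rangle_T+\frac{W_M(0)}{\lambda T}. \tag{14}$$

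**Integrate over the levels.** Multiply (14) by $g'(M)$ and integrate over $M\ge1$. Fubini's theorem applies, because the negative part of $\sigma_M$ is bounded and vanishes for $M\ge\hat x$. We bound the terms in turn.

- The initial value $W_M(0)$ is bounded and vanishes for large $M$. It contributes $C'/T$.
- The indicator contributes at most $g(\Lambda)\le C[g(1+B)+g(1+V)]$, and $\mathbb Eg(1+V)\le Cg(1)$.
- Let $v\ge0$ be an integer. For $M\notin[v/2,2v]$ we have $E_M(v)\le CM^{-(n+1)/2}$. By (6) and the choice of $n$, these levels contribute at most $Cg(1)$.
- For $M\in[v/2,2v]$ we have $g'(M)\le Cg(1+v)/(1+v)$, and the integral of $E_M(v)$ over this range is at most $C$.

It remains to replace $x$ by $\hat x$ in the last bound. If $B\le(1+\hat x)/4$, then (2) puts $(1+x)/(1+\hat x)$ in $[1/3,2]$. Otherwise $1+x\le9B$. In both cases,

$$\frac{g(1+x)}{1+x}\le C\Big[\frac{g(1+\hat x)}{1+\hat x}+g(1+B)\Big].$$

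Substituting in (7) and using $g(1)\le g(1+B)$ proves the lemma. ∎

### D. Proof of Corollary 1

By Lemma 1(ii), it suffices to verify (4). Let $u=(1+\epsilon)\rho$ with $0<\epsilon\le1$. Concavity and (6) give

$$\sum_{i:\hat x_i\ge1}\hat x_i\big[U_i(u_i/\hat x_i)-U_i(\rho_i/\hat x_i)\big]\ge\epsilon\sum_{i:\hat x_i\ge1}\rho_iU_i'(2\rho_i/\hat x_i)\ge c\,\epsilon\, G(\hat x)-C. \tag{15}$$

In part 1, choose $\epsilon$ so that $u\in\mathcal R$. The utility of $\phi$ is then at least that of $u$ minus $\bar\Delta(\hat x)$. Since $\bar\Delta\le\delta G+C_\delta$ for every $\delta>0$, (4) follows from (15).

In part 2, choose $\epsilon$ so that $u/\beta\in\mathcal R$. By homogeneity, the gap condition says that $\phi$ is within $\bar\Delta$ of the optimal utility over $\beta\mathcal R$. This set contains $u$, so the same argument applies.

In part 3, take $u\in\mathcal R$ and $\hat x\ne0$, and put $q=\max_i\hat x_i/u_i$. The vector $\hat x/q$ is feasible, so max-min fairness gives $\phi_i\ge\hat x_i/q$. Evaluate the surplus using an auxiliary $\alpha$-fair utility with $\alpha>1$:

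$$(\alpha-1)\sum_iY_i=\sum_{i:\hat x_i\ge1}\hat x_i\Big[\Big(\frac{\hat x_i}{\rho_i}\Big)^{\alpha-1}-\Big(\frac{\hat x_i}{\phi_i}\Big)^{\alpha-1}\Big]\ge q^\alpha\Big[(1+\epsilon)^{\alpha-1}\min_iu_i-\sum_iu_i\Big].$$

The last bracket is positive for large $\alpha$, which gives (4). ∎

### E. Proof of Theorem 2

The network is a ring of groups of classes. One congested group throttles the next. Old reports make the next group overshoot the backlog of the first, and it then takes over the same role.

**Construct an overshooting profile.** Choose $d$ with $1/e<d<\min(\theta,1)$, and $u_0$ with $\theta(1-e^{-u_0})>d$. Let $\xi(u)=u$ for $u\le u_0$, and $\xi(u)=\max(u_0,u-d)$ afterwards. Define $f$ by

$$f(0)=0,\qquad f'(u)=1-f(\xi(u)).$$

The function $w=1-f$ is positive on $[0,u_0+d]$ and then satisfies $w'(u)=-w(u-d)$. For $d>1/e$, this equation has no eventually positive solution [8, Ch. 2]. Hence $w$ has a first zero $u_1>u_0+d$.

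Put $L=u_1+d/2$. On $[0,L]$ we have $\xi\le u_1-d/2$, so $f$ is increasing there and $f(L)>1$. Choose $\delta\in(0,1/4)$ so small that, with $r=1/(1-2\delta)$,

$$f(\xi(u))\le1-2\delta\ \text{ on }[0,L],\qquad f(L)-\delta\ge r^2,\qquad\theta(f(u_0)-\delta)\ge d. \tag{16}$$

Now choose, in this order:

- $\zeta\in(0,\delta/4]$ with $(1+4L)\zeta e^L<\delta$;
- an integer $K$ such that $a=1/K$ satisfies $a\le\zeta$ and $2aL\le\zeta/4$;
- an integer $m\ge3$ with $r^{1-m}\le\zeta/4$;
- $\gamma=ar^{-m}/20$.

**Construct the network.** The classes are $(j,k)$, with group $j\in\mathbb Z/m\mathbb Z$ and $1\le k\le K$. Each class has a private link of capacity 1. There is also a shared link $(j,k)$ of capacity $K$, used by all of group $j$ and by class $(j+1,k)$.

Set $\mu=1$ and $\lambda=1-2a$ for every class. Then $\psi=1$, and $\rho\in\check{\mathcal R}$ because $(K+1)(1-2a)<K$. Classes with zero report receive zero rate. Write $y_j=\max_k\hat x_{j,k}$ and $F_j=\max_k\phi_{j,k}$.

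**Lemma 4:** There is $\alpha_0$ such that the following hold for $\alpha\in[\alpha_0,\infty]$.

(i) $y_j\phi_{j,k}\ge F_j\hat x_{j,k}$.

(ii) Suppose $y_j\ge1$. If $y_j\ge y_{j-1}$ or $F_{j-1}<1-a$, then $F_j\ge1-a$.

(iii) Let $X>0$. Suppose all reports of group $j$ lie in $[(1-\zeta)X,(1+\zeta)X]$, and $y_{j\pm1}\le(1-\delta)X$. Then every class of group $j+1$ with nonzero report receives $F_{j+1}$, and

$$F_{j+1}\le1-2\zeta,\qquad|F_{j+1}-y_{j+1}/X|\le2\zeta .$$

**Define one stage.** Call a state *$(j,X)$-ready* if

- every class of group $j$ holds between $(1-\zeta/2)X$ and $X$ flows, and
- for $1\le l\le m-1$, every class of group $j-l$ holds at most $r^{-l}X$ flows.

Suppose the state is $(j,X)$-ready at time $T$, with $\gamma X>1$. The stage lasts for time $LX$. At time $T+uX$, group $j+1$ reports its state at time $T+\xi(u)X$. All other groups have zero delay.

Abort the stage as soon as one of the martingales

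$$x_i(t)-x_i(T)-\int_T^t\big(\lambda-\phi_i\mathbf 1_{\{x_i>0\}}\big)\,dv$$

exceeds $\gamma X$ in absolute value. By Doob's inequality, this has probability at most $2mKL/(\gamma^2X)$.

We claim that the following hold for all $k$ until the stage ends or is aborted:

$$x_{j-l,k}<(r^{-l}+3\gamma)X\qquad(0\le l\le m-2), \tag{17}$$

$$x_{j,k}>(1-\zeta)X, \tag{18}$$

$$|x_{j+1,k}(T+uX)/X-f(u)|<\delta. \tag{19}$$

They hold at time $T$. By right-continuity, it suffices to derive them at any time before an abort, assuming that they hold at all earlier times. At those earlier times, (16)–(19) imply the hypotheses of Lemma 4(iii).

*Proof of (17).* Suppose a class of group $j-l$ holds more than $r^{-l}X$ flows. If $l\le m-3$, then $y_{j-l}\ge y_{j-l-1}$, by (17) and $3\gamma\le r^{-l}-r^{-l-1}$. If $l=m-2$, the preceding group is $j+1$, and $F_{j+1}<1-a$. In both cases Lemma 4(ii) gives $F_{j-l}\ge1-a$.

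By Lemma 4(i), the class then receives at least

$$(1-a)\frac{r^{-l}}{r^{-l}+3\gamma}\ge(1-a)^2\ge\lambda .$$

Lemma 1(iii) bounds its backlog by $r^{-l}X+1+2\gamma X$, which gives (17).

*Proof of (18).* Every drift is at least $-2a$. Hence $x_{j,k}\ge(1-\zeta/2-2aL-\gamma)X>(1-\zeta)X$.

*Proof of (19).* Let $\mathcal E(u)$ be the supremum of the left side of (19) over all $k$ and all times up to $u$. For $u\le u_0$, the reports of group $j+1$ equal its backlogs. For $u>u_0$, both are positive by (16) and (19).

A class with nonzero report thus has departure rate within $2\zeta+\mathcal E(u)$ of $f(\xi(u))$, by Lemma 4(iii). A class with zero report has departure rate zero, and then $f(\xi(u))\le\mathcal E(u)$. Therefore

$$\mathcal E(u)\le r^{1-m}+\gamma+2L(a+\zeta)+\int_0^u\mathcal E(v)\,dv .$$

Gronwall's inequality gives $\mathcal E\le(1+4L)\zeta e^L<\delta$. This proves the claim.

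The delays are admissible. They are nonzero only for group $j+1$ and $u>u_0$, and then

$$\tau\le dX\le\theta(f(u_0)-\delta)X\le\theta\hat x .$$

**Show that a completed stage ends in a ready state.** Let $X'$ be the largest final backlog in group $j+1$. By (16) and (19), $X'\ge r^2X$.

Consider the difference $x_{j+1,k}-x_{j+1,k'}$. When it is positive, the first class is served at the largest rate $F_{j+1}$ of the group, so the difference has nonpositive drift. Lemma 1(iii) bounds it by

$$r^{1-m}X+1+4\gamma X\le\zeta X'/2 .$$

For $0\le l\le m-2$, (17) bounds the backlogs of group $j-l$ by $r^{1-l}X\le r^{-(l+1)}X'$. The final state is therefore $(j+1,X')$-ready.

**Prove instability.** Fix a large integer $X_0$. Let $x^0$ be the state with $X_0$ flows in each class of group 0 and none elsewhere. Use zero delay until $x^0$ is reached. This happens almost surely, since without delay the chain is irreducible and, for $\rho\in\check{\mathcal R}$, positive recurrent [2], [3]. Then run consecutive stages. After an abort, return to zero delay and wait for $x^0$ again. Reports arrive in order under this rule.

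The scales $X$ grow by a factor of at least $r^2$ per stage. An attempt is therefore aborted with probability at most

$$\frac{2mKL}{\gamma^2X_0(1-r^{-2})},$$

which is below $1/2$ for large $X_0$. Almost surely, some attempt continues forever.

During a stage of scale $X$ in that attempt, $\|x\|_1\ge(1-\zeta)X$. The time since the attempt began is at most $LX/(1-r^{-2})$. This proves (5). ∎

### F. Proof of Lemma 4

First let $\alpha$ be finite. Let $p_{j,k}$ and $\nu_{j,k}$ be the nonnegative multipliers of the shared and private links, and put $\pi_j=\sum_kp_{j,k}$. For each class with nonzero report, the KKT conditions give

$$(\hat x_{j,k}/\phi_{j,k})^\alpha=\pi_j+p_{j-1,k}+\nu_{j,k}. \tag{20}$$

Link $(j-1,k)$ can be full only if $\phi_{j,k}=F_j$. If $y_j\ge1$, applying (20) to the classes with rate $F_j$ gives

$$\pi_j\le(y_j/F_j)^\alpha,\qquad\pi_{j-1}\le K(y_j/F_j)^\alpha. \tag{21}$$

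If $\pi_j>0$, some link $(j,k)$ is full. Group $j$ then receives at least $K-1$ in total, so $F_j\ge1-a$. In all cases, therefore,

$$\pi_j^{1/\alpha}\le y_j/(1-a). \tag{22}$$

(i) Only the case $\hat x_{j,k}\ge1$ and $\phi_{j,k}<F_j$ needs proof. Then $p_{j-1,k}=\nu_{j,k}=0$, and the claim follows from (20) and (21).

(ii) Suppose $y_j\ge1$ and $F_j<1-a$. Then $\pi_j=0$ and every $\nu_{j,k}=0$. By (20), each class of the group with nonzero report has $p_{j-1,k}>0$, and so receives $F_j$. Hence $\pi_{j-1}>0$, which gives $F_{j-1}\ge1-a$. Also,

$$y_j/F_j\le\pi_{j-1}^{1/\alpha}\le y_{j-1}/(1-a), \tag{23}$$

so $y_j<y_{j-1}$. This is the contrapositive of (ii).

(iii) We may assume $y_{j+1}\ge1$. Group $j$ then receives less than $K$ in total, so one of its classes has $\nu_{j,k}=0$. By (22), $\pi_{j-1}^{1/\alpha}\le(1-3\zeta)X$. Hence (20) gives

$$\pi_j\ge\big[(1-\zeta)^\alpha-(1-3\zeta)^\alpha\big]X^\alpha\ge K(1-2\zeta)^\alpha X^\alpha,$$

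where the last step holds for all $\alpha\ge\alpha_0(K,\zeta)$. Applying (21) to group $j+1$,

$$F_{j+1}\le\frac{y_{j+1}}{(1-2\zeta)X}\le1-2\zeta<1-a .$$

The argument for (ii) now applies to group $j+1$. Its classes with nonzero report all receive $F_{j+1}$, and (23) gives $F_{j+1}\ge(1-2\zeta)y_{j+1}/X$. These two bounds prove (iii).

For fixed reports in a wireline network, the $\alpha$-fair allocation converges to the max-min fair allocation as $\alpha\to\infty$ [13]. Statements (i)–(iii) pass to this limit. ∎

### G. Proof of Proposition 1

Use the abort and restart scheme of Appendix E, with $\gamma=\rho/16$ and $X\ge8/\rho$. A stage starts with $x_1=X$ and $x_2\le\rho X/4$, or with the classes interchanged. It lasts for time $8X/\rho$.

Freeze the report of class 1 at $X$. Let class 2 report without delay until it reaches $\lceil\rho X/4\rceil\le\rho X/2$, and then freeze its report. Each nonzero delay is at most $8X/\rho\le(32/\rho^2)\hat x_i$.

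Throughout the stage, $\phi_2\le\rho/2$ and $\phi_1\ge1-\rho/2$. Class 2 has drift at least $\rho/2$, so a completed stage ends with $x_2=X'\ge3X$. Class 1 has drift at most $-1/4$ while nonempty, so it empties. By Lemma 1(iii), it ends with at most $1+2\gamma X\le\rho X'/4$ flows. The next stage can therefore begin with the roles exchanged.

During the first $X/2$ time units, $x_1\ge X/4$. Afterwards, $x_2\ge\rho X/8$. The last step of Appendix E now gives (5). ∎

### H. Proof of Theorem 3

Put $Z=1+\|\hat x\|_1$. By (15) and the gap condition,

$$\sum_iY_i\ge c\,\epsilon Z^\alpha-(C+\Gamma)Z^{\alpha-1}.$$

Here $g_i(M)=(M/\rho_i)^\alpha$, so Lemma 3 gives $\sum_i\langle Y_i\rangle_T\le C\langle Z^{\alpha-1}\rangle_T+C'/T$. The constants $c$ and $C$ depend only on the quantities listed in the theorem. By Jensen's inequality,

$$c\,\epsilon\,\langle Z^\alpha\rangle_T\le(C+\Gamma)\langle Z^\alpha\rangle_T^{1-1/\alpha}+C'/T .$$

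Hence $\limsup_T\langle Z^\alpha\rangle_T^{1/\alpha}\le(C+\Gamma)/(c\epsilon)$. The theorem follows from $x_i\le2\hat x_i+B_i$. ∎
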